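# Estimating individualized treatment rules without conditions on the design

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Huling and Chen proved a $\sqrt{p\log(1/\varepsilon)/n}$ error bound for the coefficient matrix of a linear individualized treatment rule (ITR). Their theorem needs eigenvalue bounds, bounded activations, third moments and $n\gtrsim\varepsilon^{-2}$. We remove these conditions. For every outcome model whose log-likelihood is concave in a $d$-dimensional parameter, and every distribution of covariates and treatments, we construct an estimator with squared Hellinger error $O((d+\log(1/\varepsilon))/n)$. The constant is universal. For binary outcomes, this removes the factor $\log(n/d)$ from the best distribution-free bounds we know. When $\varepsilon\le e^{-d}/4$, the resulting Frobenius bound is optimal at each instance, up to constant factors in the error and the sample size. Maximum likelihood does not attain it. A second estimator solves only a short sequence of convex programs. It has the same rate for continuous outcomes and loses at most a power of $\log\log(n/d)$ for binary outcomes.

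## 1 Introduction

An individualized treatment rule recommends one of $K$ treatments from a patient's $p$ covariates. In angle-based direct learning [2], the rule is encoded by a matrix $\mathbf B\in\mathbb R^{p\times(K-1)}$. Lee, Huling and Chen [1] fit this matrix by projected gradient descent on a weighted likelihood over an $L_1$-ball. Their main result [1, Theorem 3.5] gives, with probability $1-\varepsilon$,

$$\|\widehat{\mathbf B}-\mathbf B_\star\|_F\le \frac{C\sqrt{(p/n)\log\varepsilon^{-1}}}{\mu}+\frac{8\lambda_2\|\mathbf B_\star\|_F}{\mu}.\tag{1}$$

Here $\lambda_2$ is a ridge parameter. The curvature $\mu$ is $\lambda^-+\lambda_2$ for continuous outcomes and $\alpha^-\lambda^-+\lambda_2$ for binary outcomes. The number $\lambda^-$ is the least eigenvalue of the expected weighted design matrix, and $\alpha^-$ bounds the outcome variance from below over all patients and all feasible parameters.

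The factor $1/\alpha^-$ is exponential in the largest feasible activation, so a few patients with extreme covariates can make (1) uninformative. The theorem also needs third moments of the weighted score and a sample size of order at least $\varepsilon^{-2}$.

We show that concavity of the log-likelihood is enough by itself. The worst-case curvature in (1) can be replaced by the Hellinger modulus at the true parameter, which also governs the two-point lower bound.

**Related Work.** Ostrovskii and Bach [3] replace worst-case curvature by local curvature under tail conditions on the design. Chardon, Lerasle and Mourtada [4] analyze the logistic maximum likelihood estimator (MLE) for Gaussian and other regular designs. Chen and Mazumdar [5] obtain minimax results for Gaussian designs.

The closest result for arbitrary designs is due to Baraud and Chen [6]. Their $\rho$-estimator for exponential-family regression has squared Hellinger error of order $(d\log(en/d)+\log(1/\varepsilon))/n$, and it tolerates misspecification. Chardon, Pathak and Zhivotovskiy [7] show that the same logarithm is present in the worst-case logistic likelihood ratio. Bounds without the logarithm are known for other problems. These include improper prediction under squared loss, in expectation [8], and noiseless halfspaces [9].

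Our proofs borrow three ideas. The first is that a convex program is determined by few of its constraints and therefore generalizes. This comes from the scenario approach [10, 11] and from sample compression [12]. The second is to compress blocks of observations in order to avoid a logarithm, as Bousquet, Hanneke, Moran and Zhivotovskiy did [9]. The third is estimation by pairwise tests [13], in the blockwise form of Lugosi and Mendelson [14]. Our addition is a rounding of block likelihoods that makes these tools apply to noisy outcomes.

**Contributions.**

- **Computational guarantee.** A short sequence of convex programs attains the rate $(d+\log(1/\varepsilon))/n$ for continuous outcomes. For binary outcomes it replaces $\log(n/d)$ by a power of $\log\log(n/d)$ (Theorem 3.1).
- **Statistical guarantee.** The same rate, with no extra factor, is attainable for every concave log-likelihood, design and sample size. Sparse parameter sets are included (Theorem 3.2).
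- **Sharpness.** We give an instance-wise lower bound, and a five-covariate trial in which the constrained MLE loses a factor $\sqrt{\log n}$ (Propositions 3.4 and 3.5).

## 2 Methods for ITR Estimation

### 2.1 Model Setup

**Outcome models.** We observe $n$ independent copies of $Z=(\mathbf X,A,Y)$. Treatment $a$ is coded by a vertex $\mathbf u_a$ of a centered regular simplex of unit vectors in $\mathbb R^{K-1}$. Put $\theta=\operatorname{vec}(\mathbf B)$ and $\phi=\mathbf u_A\otimes\mathbf X$. Then $\|\theta\|=\|\mathbf B\|_F$, and the activation is $\phi^T\theta=\mathbf u_A^T\mathbf B^T\mathbf X$. The rule given by $\mathbf B$ is $\mathbf x\mapsto\arg\max_a\mathbf u_a^T\mathbf B^T\mathbf x$.

The generative models of [1] are

$$Y\mid\mathbf X,A\sim N(\phi^T\theta_\star,1)\qquad\text{and}\qquad Y\mid\mathbf X,A\sim\operatorname{Ber}\big(\sigma(\phi^T\theta_\star)\big),\tag{2}$$

where $\sigma(z)=e^z/(1+e^z)$. The noise variance is known in [1], so we have scaled it to one. The distribution of $(\mathbf X,A)$ is arbitrary and unknown.

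More generally, let $Y$ have conditional density $e^{-\ell(\theta_\star;Z)}$, from a known family indexed by a set $\Theta\ni\theta_\star$.

**Assumption 2.1** (Concave log-likelihood). The set $\Theta$ is a union of closed convex sets $\Theta_1,\dots,\Theta_N$, each of dimension at most $d$, where $d\ge1$. On each of them, $\ell(\cdot\,;z)$ is finite, continuous and convex for every $z$.

Write $D=d+\log N$. For the $L_1$-ball $\mathcal B$ of [1], we have $N=1$ and $D=d=p(K-1)$. For its $s$-sparse elements, $D\le s+s\log(ep(K-1)/s)$. The assumption also covers probit, Poisson and Laplace regression.

**Measure of error.** The squared Hellinger distance to the truth and its modulus are

$$h^2(\theta)=1-\mathbb E\,e^{-(\ell(\theta;Z)-\ell(\theta_\star;Z))/2},\qquad \omega(\delta)=\sup\{\|\theta-\theta_\star\|:\theta\in\Theta,\ h^2(\theta)\le\delta\}.$$

### 2.2 Proposed ITR Estimation Framework

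**Blocks and rounding.** Each stage uses $k$ disjoint blocks of $m$ observations. Let $f_j(\theta)$ be the sum of $\ell(\theta;Z_i)$ over block $j$.

Take convex functions $F_1,\dots,F_k$, a point $\bar\theta\in\Theta_\nu$, a set $J\subseteq\{1,\dots,k\}$ and a mesh $\tau>0$. Define

$$\operatorname{Round}^F_{\tau,J}(\bar\theta)=\arg\min\Big\{\|\theta\|:\theta\in\Theta_\nu,\ F_j(\theta)\le\tau\big\lceil F_j(\bar\theta)/\tau\big\rceil\text{ for all }j\in J\Big\}.$$

The feasible set is closed, convex and contains $\bar\theta$, so the minimizer exists and is unique.

Below, $C_0$ is a sufficiently large universal constant. All choices are made measurably. If $m=0$, the algorithms return any point of $\Theta$.

**Algorithm 1** (Capped likelihood; models (2) with $\Theta=\mathcal B$). For continuous outcomes set $L=2$. For binary outcomes set

$$L=\max\big\{2,\ \min\{\log(en/d),\,1/\alpha^-\}\big\}.$$

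Here $\alpha^-$ is any known almost sure lower bound on $\inf_{\theta\in\mathcal B}\sigma'(\phi^T\theta)$. The value $\alpha^-=0$ is always allowed. Put

$$R=\lceil\log_2L\rceil,\quad t=\log\frac{3(R+1)}\varepsilon,\quad k=\big\lceil C_0(R+1)\big(d\log(R+2)+t\big)\big\rceil,\quad m=\Big\lfloor\frac n{(R+1)k}\Big\rfloor .$$

For $r=0,\dots,R$, take $k$ fresh blocks, set $\tau_r=2^{11+R-r}$, and do the following.

1. Let $F_j=f_j$ if $r=0$, and $F_j=\max\{f_j,\ f_j(\theta_{r-1})-4\tau_r\}$ otherwise.
2. Find $\bar\theta_r\in\arg\min_{\mathcal B}\sum_jF_j$.
3. Set $\theta_r=\operatorname{Round}^F_{\tau_r,\{1,\dots,k\}}(\bar\theta_r)$.

Return $\hat\theta=\theta_R$.

**Algorithm 2** (Likelihood tournament). Put $t=\log(3/\varepsilon)$, $k=\lceil C_0(D+t)\rceil$ and $m=\lfloor n/(2k)\rfloor$. Say that $\theta'$ *beats* $\theta$ *at level* $(a,\beta)$ if $f_j(\theta')<f_j(\theta)-a$ on more than $\beta k$ blocks.

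1. On the first $k$ blocks, choose $\bar\theta\in\Theta$ that no point of $\Theta$ beats at level $(12,1/32)$. Fix a piece $\Theta_\nu$ containing it.
2. On the same blocks, form the list $\mathcal C=\{\operatorname{Round}^f_{100,I}(\bar\theta):|I|\le d\}$.
3. On $k$ fresh blocks, return $\hat\theta\in\mathcal C$ that no point of $\mathcal C$ beats at level $(206,1/2)$.

If a step has no solution, return any point of $\Theta$.

## 3 Statement of results

Throughout, $C$ denotes a universal constant. Both theorems hold for every distribution of $(\mathbf X,A)$, every $\theta_\star\in\Theta$, every $n\ge1$ and every $\varepsilon\in(0,1)$.

### 3.1 Computational Guarantees

**Theorem 3.1** (Estimation by convex programming). *Under either model in (2), Algorithm 1 solves $2(R+1)$ convex programs in $d$ variables. With probability at least $1-\varepsilon$,*

$$h^2(\hat\theta)\le CR^2\,\frac{d\log(2R)+\log(1/\varepsilon)}n .$$

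For continuous outcomes, $R=1$. For binary outcomes, $R$ is at most of order $\log\log(e^e+n/d)$. With bounded activations it is also at most of order $\log(1/\alpha^-)$, whatever the sample size.

### 3.2 Statistical Guarantees

Our main result removes the factor $R$ and covers all concave log-likelihoods.

**Theorem 3.2** (Statistical estimation guarantee). *Under Assumption 2.1, with probability at least $1-\varepsilon$, Algorithm 2 satisfies*

$$h^2(\hat\theta)\le C\,\frac{D+\log(1/\varepsilon)}n,\qquad\text{and hence}\qquad \|\widehat{\mathbf B}-\mathbf B_\star\|_F\le\omega\Big(C\,\frac{D+\log(1/\varepsilon)}n\Big).$$

The idea behind both theorems is as follows. By Helly's theorem, a rounded point is determined by at most $d$ blocks and one integer for each. In the analysis, these integers can be recorded relative to the block losses of $\theta_\star$. When the offsets are small on average, there are only $N(Ck/d)^{2d}$ possible records. This count does not depend on $n$ or on the design.

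The next result makes the modulus explicit. Let $v_\star=1$ for continuous outcomes and $v_\star=\sigma'(\phi^T\theta_\star)$ for binary outcomes. Define the truncated information

$$\mu_\star(\rho)=\inf_{e}\ \mathbb E\big[v_\star\min\{(\phi^Te)^2,\rho^{-2}\}\big],$$

where $e$ ranges over unit vectors pointing from $\theta_\star$ to other points of $\Theta$.

**Corollary 3.3** (Coefficients and value). *Under (2), suppose $h^2(\hat\theta)\le\delta$, as provided by either theorem.*

**(i)** *We have $\|\widehat{\mathbf B}-\mathbf B_\star\|_F<\rho$ whenever $\rho^2\mu_\star(\rho)>27\delta$.*

**(ii)** *Suppose $\Theta=\mathcal B$ and $\sup_{\theta\in\mathcal B}|\phi^T\theta|\le M$ almost surely. Let $\alpha=1/(1+M^2)$ for continuous outcomes and $\alpha=\sigma'(M)$ for binary outcomes. Then, for every weighting function $0\le w(A,\mathbf X)\le\bar w$,*

$$\|\widehat{\mathbf B}-\mathbf B_\star\|_F^2\le\frac{10\,\bar w\,\delta}{\alpha\,\lambda_{\min}(\mathbb E[w\phi\phi^T])}.$$

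**(iii)** *For binary outcomes with $\min_a\mathbb P(A=a\mid\mathbf X)\ge\eta$, the mean outcome under the estimated rule is within $\sqrt{8\delta/\eta}$ of the optimum.*

**Comparison with (1).** Suppose that covariates and weights are bounded and that $\lambda^->0$. For large $n$ the truncation in (i) is inactive. Theorem 3.2 then gives

$$\|\widehat{\mathbf B}-\mathbf B_\star\|_F\le C\sqrt{\frac{p(K-1)+\log(1/\varepsilon)}{n\,\lambda_{\min}(\mathbb E[v_\star\phi\phi^T])}}.$$

The eigenvalue here belongs to the Fisher information at the truth. It is at least $\mu/\bar w$ for every choice of weights, with $\mu$ as in (1) at $\lambda_2=0$. Allowing $\lambda_2>0$ changes little: unless the second term of (1) exceeds $\|\mathbf B_\star\|_F$, it raises $\mu$ by a factor of at most $8/7$.

Part (ii) holds at every sample size. Part (i) remains informative when activations are unbounded and (1) is unavailable.

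**Proposition 3.4** (Instance-wise lower bound). *Let $\varepsilon<1/4$, and let $\theta\in\Theta$ satisfy*

$$h^2(\theta)\le\min\Big\{\frac12,\ \frac{\log(1/(4\varepsilon))}{4n}\Big\}.$$

*Under one of $\theta$ and $\theta_\star$, any given estimator has error at least $\|\theta-\theta_\star\|/2$ with probability at least $\varepsilon$.*

This is Le Cam's two-point bound. When $D\le\log(1/(4\varepsilon))\le2n$, it matches Theorem 3.2 at every design and every $\theta_\star$. The gap is a factor two in the error and a universal factor in $n$.

**Proposition 3.5** (The MLE does not attain the bound). *For all large $n$ there is a balanced randomized trial with binary outcomes, $K=2$, $p=5$ and $\mathcal B$ the unit $L_1$-ball, with the following properties.*

- *Algorithm 2 has error at most $C\sqrt{\log(e/\varepsilon)/n}$ with probability at least $1-\varepsilon$.*
- *Every MLE over $\mathcal B$ has error at least $\frac19\sqrt{\log n/n}$ with probability at least $1/6$.*

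The inverse probability weights are constant in this trial. The MLE is therefore the estimator of [1] with those weights and $\lambda_2=0$.

## 4 Discussion and Limitations

The rate $(D+\log(1/\varepsilon))/n$ needs no condition on the covariates, the treatment mechanism or the signal strength. It also needs no smoothness of the likelihood.

We have no implementation of Algorithm 2 that is polynomial in $d$. Theorem 3.1 counts exactly solved convex programs, whereas [1] counts gradient steps. We do not know whether its factor $R$ can be removed for binary outcomes. Our constants are large, and we report no experiments.

As in [1, Theorem 3.5], the outcome model is assumed to be correct. A treatment-free effect that is linear in known features can be added to $\theta$, and Remark C.1 allows a known amount of misspecification. An unrestricted treatment-free effect is not covered.

## A Preliminaries

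### A.1 Block likelihood ratios

Write $g_j(\theta)=f_j(\theta)-f_j(\theta_\star)$, and let $g$ be the same function for an independent block. Put $Q(\theta,a)=\mathbb P(g(\theta)>a)$, with $\theta$ held fixed.

For fixed $\theta$ we have $\mathbb Ee^{-g(\theta)}\le1$ and $\mathbb Ee^{-g(\theta)/2}=(1-h^2(\theta))^m$. Markov's inequality gives

$$\mathbb P(g(\theta)\le-a)\le e^{-a},\qquad \mathbb P(g(\theta)\le a)\le e^{a/2-mh^2(\theta)}.\tag{3}$$

### A.2 Compression of convex constraints

**Lemma A.1.** *Let $(S_j)_{j\in J}$ be finitely many closed convex subsets of $\Theta_\nu$ with nonempty intersection, and let $\theta^\circ$ be the point of least norm in that intersection. Then $\theta^\circ$ is also the point of least norm in $\Theta_\nu\cap\bigcap_{j\in I}S_j$ for some $I\subseteq J$ with $|I|\le d$.*

*Proof.* Let $O=\{\theta\in\Theta_\nu:\|\theta\|<\|\theta^\circ\|\}$. The convex sets $O$ and $(S_j)_{j\in J}$ have no common point. By Helly's theorem, some subfamily of at most $d+1$ of them has no common point. This subfamily must include $O$, because the other sets contain $\theta^\circ$. Let $I$ index its remaining members. ∎

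For the rest of this section, let $F,F_1,\dots,F_k$ be i.i.d. random functions that are continuous and convex on each $\Theta_\nu$. Assume $k\ge d$ and fix $\tau,t>0$. Put $G_j=F_j-F_j(\theta_\star)$, define $G$ likewise from $F$, and set

$$\Lambda=\log N+2d\log(8k/d)+d+t.$$

A *record* consists of an index $\nu$, a set $I$ of at most $d$ blocks, and integers $(b_j)_{j\in I}$ with $\sum_j|b_j|\le2k$. Its *anchor* is the point of least norm in

$$\big\{\theta\in\Theta_\nu:\ F_j(\theta)\le\tau\big(\lceil F_j(\theta_\star)/\tau\rceil+b_j\big)\text{ for all }j\in I\big\},$$

or $\theta_\star$ if this set is empty. The anchor depends only on the blocks in $I$. The number of records is at most

$$N\Big(\frac{ek}d\Big)^d2^d\binom{2k+d}d\le N\Big(\frac{8k}d\Big)^{2d}=e^{\Lambda-d-t}.\tag{4}$$

**Lemma A.2.** *Fix a Borel set $E\subseteq\mathbb R$. Let $P(\theta)=\mathbb P(G(\theta)\in E)$ and $T(\theta)=\#\{j:G_j(\theta)\in E\}$. Each of the following holds with probability at least $1-e^{-t}$, simultaneously for all anchors $\theta$:*

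$$T(\theta)\le2kP(\theta)+\Lambda,\qquad\qquad kP(\theta)\le2T(\theta)+2\Lambda .$$

*Proof.* Fix a record and condition on its blocks. The count $T'$ over the other $k'=k-|I|$ blocks is binomial with success probability $P$. Hence

$$\mathbb Ee^{T'}\le e^{2kP},\qquad \mathbb Ee^{-T'}\le e^{-k'P/2}.$$

Let $u=\Lambda-d$. Each of the inequalities $T'\le2kP+u$ and $T'\ge k'P/2-u$ fails with probability at most $e^{-u}$. Now use $T'\le T\le T'+d$ and $kP\le k'P+d$, and take a union bound with (4). ∎

**Lemma A.3** (No parameter gains on many blocks). *With probability at least $1-e^{-t}$, every $\theta\in\Theta$ satisfies*

$$\#\{j:G_j(\theta)\le-2\tau\}\le2k\sup_{\theta'\in\Theta}\mathbb P(G(\theta')\le-\tau)+\Lambda .$$

*Proof.* Take $\theta\in\Theta_\nu$, and let $J$ be the set being counted. Then $\theta$ satisfies

$$F_j(\theta)\le\tau\big(\lceil F_j(\theta_\star)/\tau\rceil-2\big)\qquad\text{for all }j\in J.$$

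By Lemma A.1, the least-norm solution $\theta^\circ\in\Theta_\nu$ of these constraints is an anchor, with all $b_j=-2$. It has $G_j(\theta^\circ)\le-\tau$ for every $j\in J$. Apply the first part of Lemma A.2 with $E=(-\infty,-\tau]$. ∎

**Lemma A.4** (Rounding generalizes). *With probability at least $1-e^{-t}$, the following holds for all $\nu$, $\bar\theta\in\Theta_\nu$ and $J$ such that $S:=\sum_{j\in J}|G_j(\bar\theta)|\le\tau k$. The point $\tilde\theta=\operatorname{Round}^F_{\tau,J}(\bar\theta)$ satisfies*

$$\mathbb P_G\big(G(\tilde\theta)>2\tau\big)\le\frac2k\Big(k-|J|+\frac S\tau+\Lambda\Big).$$

*Proof.* The offsets $b_j=\lceil F_j(\bar\theta)/\tau\rceil-\lceil F_j(\theta_\star)/\tau\rceil$ obey $|b_j|\le|G_j(\bar\theta)|/\tau+1$. Their absolute sum over at most $d$ indices of $J$ is therefore at most $k+d\le2k$. By Lemma A.1, $\tilde\theta$ is an anchor.

For $j\in J$ we have $G_j(\tilde\theta)\le G_j(\bar\theta)+\tau$. So $G_j(\tilde\theta)>2\tau$ on at most $k-|J|+S/\tau$ blocks. Apply the second part of Lemma A.2 with $E=(2\tau,\infty)$. ∎

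## B Proof of Theorem 3.1

If $m=0$, the claim follows from $h^2\le1$. Assume $m\ge1$.

The function $x\mapsto\log(8x)/x$ decreases on $[1,\infty)$, and $k/d\ge C_0(R+1)\log(R+2)$. A large enough $C_0$ therefore ensures

$$d+t\le\Lambda\le\frac k{100(R+1)}.\tag{5}$$

Write $x_-=\max\{-x,0\}$. In each round, $\sum_jG_j(\bar\theta_r)\le0$ by optimality. Hence

$$S_r:=\sum_j|G_j(\bar\theta_r)|\le2\sum_jG_j(\bar\theta_r)_-.\tag{6}$$

**Lemma B.1.** *With probability at least $1-e^{-t}$, we have $W:=\sup_{\theta\in\mathcal B}\sum_jg_j(\theta)_-\le Lk$.*

*Proof.* We have $W=\max_JW_J$, where $W_J=\sup_\theta\sum_{j\in J}(-g_j(\theta))$ and $J$ ranges over the $2^k$ sets of blocks. Condition on all covariates and treatments. For the observations in the blocks of $J$, let $\xi$ be the vector of centered outcomes. Let $\Pi$ be the projection onto the column space of their design matrix. Its rank is at most $d$.

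*Continuous outcomes.* Here $W_J\le\|\Pi\xi\|^2/2$, so $\mathbb Ee^{W_J/2}\le2^{d/2}$. By (5),

$$\mathbb P(W>2k)\le2^{k+d/2}e^{-k}\le e^{-t}.$$

*Binary outcomes with $\alpha^->0$.* Strong convexity in the activations gives $W_J\le\|\Pi\xi\|^2/(2\alpha^-)$. Let $\gamma$ be an independent standard normal vector. Hoeffding's lemma gives

$$\mathbb Ee^{\|\Pi\xi\|^2}=\mathbb Ee^{\sqrt2\gamma^T\Pi\xi}\le\mathbb Ee^{\|\Pi\gamma\|^2/4}\le2^{d/2}.$$

Thus $\mathbb P(W>k/\alpha^-)\le2^{k+d/2}e^{-2k}\le e^{-t}$.

*Binary outcomes in general.* We bound the Shtarkov sum $\mathbb Ee^{W_J}=\sum_y\sup_\theta\mathbb P_\theta(y)$; compare [7]. Under $\theta$, the labels have the law of $\mathbf 1\{\phi_i^T\theta+\zeta_i>0\}$, with independent logistic variables $\zeta_i$. So the sum is at most the expected number of label vectors obtained by fixing $\zeta$ and varying $\theta$.

At most $n$ affine halfspaces in $\mathbb R^d$ produce at most $\sum_{i\le d}\binom ni\le(en/d)^d$ membership patterns. Therefore

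$$\mathbb P\big(W>k\log(en/d)\big)\le2^k(en/d)^{d-k}\le2^ke^{-0.99k}\le e^{-t}.\qquad∎$$

**The initial round.** By (6) and Lemma B.1, $S_0\le2Lk$. Since $\tau_0\ge2048L$, Lemma A.4 gives

$$Q(\theta_0,2\tau_0)\le0.002+2\Lambda/k,\tag{7}$$

except with probability at most $2e^{-t}$.

**Later rounds.** Fix $r\ge1$, condition on the earlier rounds, and write $\tau=\tau_r$. The functions $F_j$ are then i.i.d. and convex. For every $\theta$,

$$G_j(\theta)_-\le\min\big\{g_j(\theta)_-,\ 4\tau+g_j(\theta_{r-1})_-\big\}.\tag{8}$$

To see this, suppose first that $g_j(\theta_{r-1})\ge4\tau$. Then $\theta_\star$ minimizes $F_j$, and the left side is zero. Otherwise $G_j(\theta)=\max\{g_j(\theta),\,g_j(\theta_{r-1})-4\tau\}$, which gives (8).

Apply Lemma A.3 to the $f_j$ with mesh $\log\tau$, and use (3). With probability at least $1-e^{-t}$, every $\theta$ has at most $2k/\tau+\Lambda$ blocks on which $g_j(\theta)_-\ge2\log\tau$.

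Also $\mathbb Ee^{g_j(\theta_{r-1})_-}\le2$. So with probability at least $1-e^{-t}$,

$$\sum_jg_j(\theta_{r-1})_-\le k\log2+t\le k.$$

On these two events, (6) and (8) yield

$$\frac{S_r}{\tau k}\le\frac2{\tau k}\Big[2k\log\tau+4\tau\Big(\frac{2k}\tau+\Lambda\Big)+k\Big]=\frac{4\log\tau+18}\tau+\frac{8\Lambda}k\le1 .$$

On an independent block with $g(\theta_{r-1})\le4\tau=2\tau_{r-1}$, we have $g(\theta_r)\le G(\theta_r)$. Lemma A.4 therefore gives

$$Q(\theta_r,2\tau_r)\le Q(\theta_{r-1},2\tau_{r-1})+\frac{8\log\tau_r+36}{\tau_r}+\frac{18\Lambda}k,\tag{9}$$

except with probability at most $3e^{-t}$.

**Conclusion.** The total failure probability is at most $3(R+1)e^{-t}=\varepsilon$. We have $\sum_{i\ge11}(8i\log2+36)2^{-i}<0.11$. Combining (5), (7) and (9) gives

$$Q(\theta_R,2^{12})\le0.002+0.11+0.18<\tfrac12 .$$

By (3), $mh^2(\theta_R)\le2^{11}+\log2$. Finally,

$$\frac1m\le\frac{2(R+1)k}n\le CR^2\,\frac{d\log(2R)+\log(1/\varepsilon)}n.\qquad∎$$

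## C Proof of Theorem 3.2

Again we may assume $m\ge1$. Choose $C_0$ so that $\Lambda\le k/100$ whenever $k\ge C_0(D+t)$. We use the outcome distribution only through two consequences of (3):

$$\mathbb P(g(\theta)\le-6)\le0.004\ \text{ for all }\theta,\qquad \mathbb P(g(\theta)\le406)\le0.002\ \text{ if }mh^2(\theta)\ge210.\tag{10}$$

**Step 1: most block losses of $\bar\theta$ are close to those of $\theta_\star$.** Apply Lemma A.3 with $F_j=f_j$ and $\tau=6$. With probability at least $1-e^{-t}$, every $\theta$ satisfies

$$\#\{j:g_j(\theta)\le-12\}\le0.018k<k/32 .\tag{11}$$

On this event nothing beats $\theta_\star$ at level $(12,1/32)$, so $\bar\theta$ exists. Since $\theta_\star$ does not beat $\bar\theta$, at most $k/32$ blocks have $g_j(\bar\theta)>12$. Together with (11), this shows that

$$J=\{j:|g_j(\bar\theta)|\le12\}$$

has at least $15k/16$ elements.

**Step 2: the list contains a good point.** Let $\tilde\theta=\operatorname{Round}^f_{100,J}(\bar\theta)$. The set $J$ is unknown, but $\tilde\theta\in\mathcal C$ by Lemma A.1. We have $\sum_{j\in J}|g_j(\bar\theta)|\le12k$. Outside a further event of probability at most $e^{-t}$, Lemma A.4 gives

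$$Q(\tilde\theta,200)\le2\Big(\frac1{16}+\frac{12}{100}+\frac1{100}\Big)=0.385 .$$

**Step 3: selection.** Condition on the first $k$ blocks. This fixes $\mathcal C$ and $\tilde\theta$. For any $\theta\in\mathcal C$, a fresh block satisfies

$$\mathbb P\big(g(\theta)<g(\tilde\theta)-206\big)\le0.385+0.004<0.4 .$$

If $mh^2(\theta)\ge210$, it also satisfies

$$\mathbb P\big(g(\tilde\theta)<g(\theta)-206\big)\ge1-0.385-0.002>0.6 .$$

By Hoeffding's inequality, each corresponding majority vote goes the wrong way with probability at most $e^{-k/50}\le e^{-2\Lambda}$. There are at most $2(ek/d)^d$ such votes. So all of them go the right way with probability at least $1-e^{-t}$.

On this event no candidate beats $\tilde\theta$, so the last step of the algorithm has a solution. Moreover, $\tilde\theta$ beats every candidate with $mh^2\ge210$. Hence

$$h^2(\hat\theta)<\frac{210}m\le\frac{840k}n .$$

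The total failure probability is at most $3e^{-t}=\varepsilon$. ∎

**Remark C.1** (Misspecification). Suppose the law of $Z$ is only within squared Hellinger distance $b$ of the model law at $\theta_\star$, where $b$ is known. Increase $k$ to at least $10^6nb$. The two laws of a block are then within total variation $\sqrt{2mb}\le0.001$, so (10) still holds. The same proof gives $h^2(\hat\theta)\le C\{b+(D+\log(1/\varepsilon))/n\}$, with $h$ computed in the model.

## D Proofs of Corollary 3.3 and Propositions 3.4 and 3.5

***Proof of Corollary 3.3.*** Let $z=\phi^T(\hat\theta-\theta_\star)$. Let $H$ be the squared Hellinger distance between the two conditional laws at $(\mathbf X,A)$, so that $h^2(\hat\theta)=\mathbb EH$.

For continuous outcomes,

$$H=1-e^{-z^2/8}\ge\frac{z^2}{8+z^2}.$$

For binary outcomes, put $\vartheta(s)=\arctan e^{s/2}$, so that $\vartheta'=\sqrt{\sigma'}/2$. Then $H=1-\cos x\ge4x^2/\pi^2$, where

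$$x=\vartheta(\phi^T\hat\theta)-\vartheta(\phi^T\theta_\star)\in(-\pi/2,\pi/2).$$

Since $\log\sigma'$ is 1-Lipschitz, $|x|\ge\frac12\sqrt{v_\star/e}\,\min\{|z|,1\}$.

(i) In both cases $H\ge v_\star\min\{z^2,1\}/27$. So an error of at least $\rho$ forces $h^2(\hat\theta)\ge\rho^2\mu_\star(\rho)/27$.

(ii) Now $|z|\le2M$, and $\sigma'\ge\sigma'(M)$ between the two activations. In both cases $H\ge\alpha z^2/10\ge\alpha wz^2/(10\bar w)$. Take expectations.

(iii) Let $p_a(\mathbf X)$ and $\hat p_a(\mathbf X)$ be the true and fitted success probabilities. Their squared difference is at most twice the conditional squared Hellinger distance. The estimated rule maximizes $\hat p_a$, so its loss in mean outcome is at most

$$2\,\mathbb E\max_a|\hat p_a-p_a|\le2\Big(\mathbb E\sum_a(\hat p_a-p_a)^2\Big)^{1/2}\le2\sqrt{2\delta/\eta}.\qquad∎$$

***Proof of Proposition 3.4.*** The open balls of radius $\|\theta-\theta_\star\|/2$ around the two parameters are disjoint. So the two error probabilities sum to at least

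$$\int\min\{d\mathbb P_\theta^n,d\mathbb P_{\theta_\star}^n\}\ge\tfrac12\big(1-h^2(\theta)\big)^{2n}\ge\tfrac12e^{-4nh^2(\theta)}\ge2\varepsilon .$$

The first inequality is Cauchy–Schwarz. The second uses $h^2(\theta)\le1/2$. ∎

***Proof of Proposition 3.5.*** Let $\mathbf u_A=\pm1$ be a fair coin independent of $\mathbf X$. Replacing $Y$ by $1-Y$ when $\mathbf u_A=-1$ gives a logistic regression on $\mathbf X$.

*The design.* Put

$$q=\lfloor n^{1/4}\rfloor,\qquad U=\log q,\qquad \kappa=\sqrt{nU}.$$

Let $v_1,\dots,v_q$ be equally spaced on the unit circle. Define points of $\mathbb R^5$ by

$$a_i=n^2(v_i,0,0,1),\qquad b_j=n^2(0,0,v_j,1),\qquad c_{ij}=\frac{a_i+b_j}2+\frac\kappa2(v_i,v_j,0).$$

With probability $1/3$ each, draw $\mathbf X$ uniformly from the five standard basis vectors, from the $2q$ points $a_i,b_j$, or from the $q^2$ points $c_{ij}$. Call observations of the first kind *central* and the others *remote*.

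Take $\theta_\star=(0,0,0,0,-n^{-2}\log n)$. Every remote point has success probability $1/(n+1)$.

*Algorithm 2.* The central points alone give $\mu_\star(\rho)\ge1/75$ for $\rho\le1$. The claimed bound follows from Theorem 3.2 and Corollary 3.3(i), since $\mathcal B$ has diameter two.

*A bad event for the MLE.* With probability tending to $e^{-2/3}/3>1/6$, exactly one remote observation is a success, and it lies at some $c_{ij}$. By Chernoff's and Chebyshev's inequalities, the following also hold with probability tending to one:

- each point of type $a$ or $b$ occurs between $n/(12q)$ and $n/q$ times;
- each point of type $c$ occurs at most $n/q^2$ times;
- the score of the central observations at $\theta_\star$ has norm at most $\kappa/1000$.

Work on the intersection of these events. Let $\Gamma(\Delta)$ be the log-likelihood ratio of $\theta_\star+\Delta$ to $\theta_\star$. Its remote part is

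$$c_{ij}^T\Delta-\sum_{x\text{ remote}}\log\frac{1+e^{x^T\Delta}/n}{1+1/n}.\tag{12}$$

*A distant parameter has high likelihood.* Let $s=\frac12\sqrt{U/n}$ and

$$\Delta_1=(sv_i,\ sv_j,\ -s+U/n^2).$$

Then $\theta_\star+\Delta_1\in\mathcal B$ for large $n$. We have $a_i^T\Delta_1=b_j^T\Delta_1=U$ and $c_{ij}^T\Delta_1=3U/2$. Since $1-\cos(2\pi/q)\ge8/q^2$, every other remote point satisfies

$$x^T\Delta_1\le3U/2-4n^2s/q^2<0 .$$

By the bounds on the counts, (12) is at least $3U/2-3$. The central part is at least $-U/1000-ns^2/8$. Thus

$$\Gamma(\Delta_1)\ge1.46\,U-3.$$

*Nearby parameters have lower likelihood.* Suppose $\|\Delta\|\le\frac14\sqrt{U/n}$. Then

$$c_{ij}^T\Delta\le\tfrac12a_i^T\Delta+\tfrac12b_j^T\Delta+U/4.$$

For any count $n'\ge n/(12q)$ and any real $z$, Bernoulli's inequality gives

$$\frac z2-n'\log(1+e^z/n)\le\frac z2-\frac12\log(1+2n'e^z/n)\le\frac12\log(6q).$$

Apply this at $a_i$ and at $b_j$. The denominators in (12) contribute at most one, so (12) is at most $\log(6q)+U/4+1$. By concavity, the central part is at most $U/1000$. Thus

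$$\Gamma(\Delta)\le1.26\,U+3.$$

For large $n$ this is less than $\Gamma(\Delta_1)$. Every maximizer over $\mathcal B$ therefore has error greater than $\frac14\sqrt{U/n}\ge\frac19\sqrt{\log n/n}$. ∎
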